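# Only Three Kinds of Volume Give PCA with no Spurious Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal components can be found by maximizing the Gram determinant of the projected data, and this non-convex program is known to have no spurious local optima. The Gram determinant is only one of many ways to measure the volume of a dataset. We determine all continuous measures of volume for which the program has no spurious local maximizers, whatever the data. When at least three dimensions are discarded, there are exactly three families: bordered Gram determinants, squared bordered Pfaffians, and squared moduli of complex determinants. We also give the complete lists when one or two dimensions are discarded. Every other volume has spurious local maximizers on an open set of data matrices. As consequences, we characterize the generalized variance among statistics and ellipsoids among centrally symmetric convex bodies.

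## 1. Introduction

Consider $m$ items described by $n$ features, stacked as the rows of $A\in\mathbb R^{m\times n}$, and fix $1\le p<\min(m,n)$. A matrix $X$ in the set $\mathbb R^{n\times p}_p$ of rank-$p$ matrices reduces the data to $Y=AX$. Writing $^*$ for the transpose, Hauser, Eftekhari and Matzinger [1] choose $X$ to maximize $\det(Y^*Y)/\det(X^*X)$. The maximizers span the leading right-singular subspaces of $A$, so this performs principal component analysis (PCA). Their main theorem says that, for every $A$, no local maximizer is *spurious*, meaning non-global.

Their model is motivated by preserving the volume of the point cloud. The same motivation supports many other objectives. One could use the convex hull of the points, their smallest enclosing ellipsoid, or the mean volume of the simplices they span [3]. For a time series projected to a plane, one could use the area enclosed by the trajectory. After squaring, all these quantities transform in the same way under a change of basis.

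Accordingly, a *volume* is a continuous function $F:\mathbb R^{m\times p}\to[0,\infty)$, not identically zero, such that

$$F(Y\Theta)=\det(\Theta)^2F(Y)\qquad\text{for all }\Theta\in\mathrm{GL}(p).\tag{1}$$

Every volume defines a program

$$\arg\max\Big\{g_A(X):=\frac{F(AX)}{\det(X^*X)}:\ X\in\mathbb R^{n\times p}_p\Big\}.\tag{2}$$

By (1), $g_A$ depends only on the column span of $X$, so it is a function on the Grassmannian $\mathrm{Gr}(n,p)$. We call $F$ *$n$-benign* if Program (2) has no spurious local maximizer for any $A\in\mathbb R^{m\times n}$. The result of [1] is that $\det(Y^*Y)$ is $n$-benign for all $n$. This paper asks which other volumes are.

## 2. Main Result and Prior Art

For $M\in\mathbb R^{m\times m}$ and $L\in\mathbb R^{m\times k}$ with $0\le k\le p$, consider the bordered determinant

$$F(Y)=\det\begin{bmatrix}Y^*MY&Y^*L\\-L^*Y&0\end{bmatrix}.\tag{3}$$

A volume has *symmetric type* if it is of the form (3) with $M$ symmetric positive semidefinite. It has *skew type* if it is of the form (3) with $M^*=-M$, in which case it is the square of a Pfaffian. In both cases the bordered matrix has positive semidefinite symmetric part, so its determinant is nonnegative. A volume has *complex type* if

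$$F(Y)=|\det(HY)|^2\qquad\text{for some }H\in\mathbb C^{p\times m}.\tag{4}$$

The volume used in [1] is the case $M=I$, $k=0$.

**Theorem 2.1.** *Let $F$ be a volume.*

*i) For $n\ge p+3$, $F$ is $n$-benign if and only if it has symmetric, skew or complex type.*

*ii) For $n=p+2$, $F$ is $n$-benign if and only if it has symmetric or complex type, or is the square of an alternating $p$-linear form in the columns of $Y$.*

*iii) For $n=p+1$, $F$ is $n$-benign if and only if it is a polynomial.*

*iv) If $F$ is not $n$-benign, then Program (2) has a spurious local maximizer for every $A$ in a nonempty open subset of $\mathbb R^{m\times n}$.*

No smoothness, convexity or symmetry among the items is assumed. Section 4 shows that the three lists differ in general. The absence of spurious maximizers also forces further properties of the landscape.

**Theorem 2.2.** *Let $F$ be $n$-benign, let $A\in\mathbb R^{m\times n}$, and put $r=\min(p,n-p)$.*

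*i) Suppose $X^*X=I$ and $X$ is stationary with $0<g_A(X)<\max g_A$. Then there is $\Delta$ with $X^*\Delta=0$ and $\|\Delta\|_F=1$ such that*

$$\frac{d^2}{dt^2}\Big|_{t=0}\ln g_A(X+t\Delta)\ \ge\ 2\left[\Big(\frac{\max g_A}{g_A(X)}\Big)^{1/r}-1\right]>0.$$

*ii) Every local minimizer of $g_A$ is global.*

Statistics of a point cloud usually ignore its location and the order of its points. Among these, the generalized variance is the only benign choice.

**Corollary 2.3.** *Suppose a volume $F$ is unchanged by permuting the rows of $Y$ and by adding a common vector to all rows. Then $F$ is $n$-benign if and only if it is a positive multiple of the determinant of the sample covariance of the rows.*

There is also a version for the shadows of a solid body.

**Corollary 2.4.** *Let $\mathcal K\subset\mathbb R^n$ be a convex body. The following are equivalent.*

*i) For every invertible linear image of $\mathcal K$, the volume of its orthogonal projection onto a $p$-dimensional subspace has no spurious local maximizer on $\mathrm{Gr}(n,p)$.*

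*ii) For some invertible linear image of $\mathcal K$, all these projections have the same volume.*

*For centrally symmetric $\mathcal K$, they hold if and only if $\mathcal K$ is an ellipsoid.*

The closest earlier work is that of Eftekhari and Hauser [2], who extend [1] to the elementary symmetric functions of the projected covariance. Like other landscape results for variants of PCA, such as [4], this establishes good behavior for specified objectives. In the other direction, local optima are a familiar difficulty in projection pursuit and robust subspace recovery [5, 6], and optimization over Grassmannians is NP-hard in general [7]. These results do not identify the benign objectives. To our knowledge, the necessity statements in Theorem 2.1 are new, and they are our main contribution.

Sufficiency is the easier direction, and special cases are classical. For skew and complex volumes, the inequality we use extends Wirtinger's inequality and the Lagrangian inequality of Harvey and Lawson [8]. Zhou [9] and Robles [10] study the critical planes of alternating forms in a fixed metric. Varying $A$ amounts to varying the metric, which leads to a stronger requirement (Example 4.4).

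The necessity proof borrows three ideas. Turning a Hessian bound into a global bound is a device from the theory of tight immersions of Kuiper and Banchoff [11]. Deducing rigidity from a vanishing cubic form follows the Maschke–Pick–Berwald characterization of quadrics [12]. Finally, identity (14) below defines the *structure variety* of Bertram and Bieliavsky [13], who classify its solutions for the classical Jordan pairs. That algebraic classification is therefore not new. We derive the part we need from the classical description of rank-one preservers (compare [14]), and include the short proof.

## 3. Technical Details

We begin with notation. Put $q=m-p$. We write $[U,V]$ and $[U;V]$ for horizontal and vertical concatenation, $\oplus$ for a block-diagonal sum, $E_{ij}$ for a matrix unit, and $\|\cdot\|$ for the spectral norm. By continuity, (1) also holds for singular $\Theta$, so volumes vanish on rank-deficient matrices. A polynomial volume is a quadratic form in each column, by (1). Conversely, a function that is a quadratic form in each column is a polynomial, by interpolation in one column at a time.

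Let $F$ be a polynomial volume. A *chart* is a pair $(Y,N)$ with $F(Y)>0$ and $[Y,N]\in\mathrm{GL}(m)$. In a chart we set

$$f(Z)=F(Y+NZ)/F(Y),\qquad Z\in\mathbb R^{q\times p},$$

and $h=\ln f$ wherever $f>0$. The function $f$ determines $F$ up to a positive factor. The chart is *normal* if $f'(0)=0$. We then write

$$f(Z)=1+Q(Z)+R(Z)+O(\|Z\|^4),\qquad Q(Z)=\operatorname{tr}(\alpha(Z)Z),\qquad b(u,v)=Q(uv^*).$$

Here $R$ is a cubic form, and the linear map $\alpha:\mathbb R^{q\times p}\to\mathbb R^{p\times q}$ is determined by requiring it to be self-adjoint: $\operatorname{tr}(\alpha(Z)W)=\operatorname{tr}(\alpha(W)Z)$.

A *change of basis* replaces $(Y,N)$ by $(Y\Theta^{-1},N\Psi)$ with $\Theta,\Psi$ invertible. It replaces $f(Z)$ by $f(\Psi Z\Theta)$ and preserves normality. It can move any rank-one matrix into a single column, in which $f$ has degree at most two. Since $f\ge0$, every normal chart therefore satisfies

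$$f(uv^*)=1+b(u,v),\qquad b(u,v)\ge0,\qquad R(uv^*)=0.\tag{5}$$

Now take any chart and a point $Z$ with $f(Z)>0$. Put $Y_Z=Y+NZ$ and define $G=G(Z)\in\mathbb R^{p\times q}$ by $h'(Z)[W]=2\operatorname{tr}(GW)$. For small $W$,

$$Y_Z+(N-Y_ZG)W=Y_{Z+W(I-GW)^{-1}}\,(I-GW).$$

In the chart $(Y_Z,N-Y_ZG)$, the logarithm of the chart function is thus

$$h\big(Z+W(I-GW)^{-1}\big)-h(Z)+2\ln\det(I-GW).$$

Expanding in $W$, the linear terms cancel. This chart is therefore normal, and its quadratic and cubic forms are

$$Q_Z(W)=\tfrac12h''(Z)[W,W]+\operatorname{tr}\big((GW)^2\big),\tag{6}$$

$$R_Z(W)=\tfrac16h'''(Z)[W,W,W]+h''(Z)[W,WGW]+\tfrac43\operatorname{tr}\big((GW)^3\big).\tag{7}$$

In particular, there is a normal chart at every point where $F>0$.

We call $\alpha$ *standard* if it has one of the following forms, each of which is self-adjoint.

- *Symmetric:* $\alpha(Z)=SZ^*T$ with $S,T\succeq0$.
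- *Skew:* $\alpha(Z)=SZ^*T$ with $S,T$ skew-symmetric.
- *Complex:* $\alpha(Z)=BZB$ with $B\in\mathbb R^{p\times q}$.

**Lemma 3.1.** *If $F$ has one of the three types, then in every normal chart*

$$f(Z)=\det(I+\alpha(Z)Z)\tag{8}$$

*with $\alpha$ standard of the same type. In particular $R=0$. Conversely, given $[Y,N]\in\mathrm{GL}(m)$ and a standard $\alpha$, some volume of the corresponding type satisfies (8) in the chart $(Y,N)$.*

*Proof.* The types are preserved by linear changes of $\mathbb R^m$, so assume $[Y,N]=I$.

For complex type, $f(Z)=|\det(I+B'Z)|^2$ for a complex matrix $B'$. Normality means $B'=iB$ with $B$ real, and then $f(Z)=\det(I+BZBZ)$. For the converse take $H=[I,iB]$.

For the other types let $M^*=\epsilon M$ with $\epsilon=\pm1$. Let $\mathcal B(Z)$ be the matrix in (3) evaluated at $[I;Z]$, with the minus sign in its lower left block replaced by $\epsilon$. Put $\mathcal B_0=\mathcal B(0)$, so that $f=\det\mathcal B/\det\mathcal B_0$ and $\mathcal B_0^*=\epsilon\mathcal B_0$. Partition $M$ and $L$ according to $m=p+q$, and set $E=[I_p;0_{k\times p}]$ and $U=[M_{21},L_2]$. Then

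$$\mathcal B(Z)=\mathcal B_0+EZ^*U+\epsilon U^*ZE^*+EZ^*M_{22}ZE^*=J^*\mathcal B_0J+EZ^*TZE^*,$$

where

$$P=\epsilon\mathcal B_0^{-1}U^*,\qquad J=I+PZE^*,\qquad T=M_{22}-P^*\mathcal B_0P.$$

Since $f'(0)[Z]=2\operatorname{tr}(E^*PZ)$, normality gives $E^*P=0$. Hence $\det J=1$ and $E^*J=E^*$, so $\mathcal B(Z)=J^*(\mathcal B_0+EZ^*TZE^*)J$. This gives

$$f(Z)=\det(I+SZ^*TZ),\qquad S=E^*\mathcal B_0^{-1}E,$$

with $S^*=\epsilon S$ and $T^*=\epsilon T$. If $\epsilon=1$, then $(v^*Sv)(u^*Tu)\ge0$ by (5), so $S$ and $T$ can be taken positive semidefinite.

For the converse, change basis so that $S=S_1\oplus0_k$ with $S_1$ invertible. Then $\det S_1>0$ for either type. With $M=S_1^{-1}\oplus0_k\oplus T$ and $L=[0;I_k;0]$, formula (3) takes the value $\det(I+SZ^*TZ)/\det S_1$ at $[I;Z]$. ∎

**Lemma 3.2.** *Let $\alpha$ be standard and put $\lambda=\max\{Q(Z):\|Z\|_F=1\}$.*

*i) For all $Z$, $\det(I+\alpha(Z)Z)\le\max(1,\lambda)^{\min(p,q)}\det(I+Z^*Z)$.*

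*ii) If $b(u,v)>0$ for all nonzero $u,v$, then $\alpha(Z)=SZ^*T$ with $S,T\succ0$.*

*iii) If $Q(Z)\ge\|Z\|_F^2$ for all $Z$, then $\det(I+\alpha(Z)Z)\ge\det(I+Z^*Z)$ for all $Z$.*

*Proof.* For the symmetric and skew types, $Q$ is the quadratic form of the symmetric operator $Z\mapsto TZS$. Its eigenvalues are the products of those of $S$ and $T$, so $\lambda=\|S\|\|T\|$. For complex type, $b(u,v)=(v^*Bu)^2$ gives $\lambda\ge\|B\|^2$. In each case the singular values satisfy $\sigma_i(\alpha(Z))\le\lambda\sigma_i(Z)$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$\det(I+\alpha(Z)Z)^2\le\det(I+\alpha(Z)\alpha(Z)^*)\det(I+Z^*Z),$$

and i) follows.

For skew type $b=0$. For complex type $b$ has nontrivial zeros unless $p=q=1$, when $\alpha$ is also of symmetric type. For symmetric type $b(u,v)=(v^*Sv)(u^*Tu)$. This proves ii).

In iii), part ii) applies and $\lambda_{\min}(S)\lambda_{\min}(T)\ge1$. Thus $\sigma_i(T^{1/2}ZS^{1/2})\ge\sigma_i(Z)$, which gives the claim. ∎

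These two lemmas will give sufficiency. For necessity we use the following hypothesis, whose failure is the conclusion of Theorem 2.1.iv).

**(H$_n$)** *Program (2) has no spurious local maximizer for a dense set of $A\in\mathbb R^{m\times n}$.*

A continuous function $g$ on $\mathrm{Gr}(n,p)$ has a *trap* if some open set $O$ satisfies

$$\max_{\partial O}g<\max_{\overline O}g<\max g.$$

A trap contains a spurious local maximizer and persists under uniformly small perturbations of $g$. A strict local maximizer that is not global gives a trap. So (H$_n$) excludes traps for every $A$. Substituting $X=C^{-1/2}X'$, we obtain

$$\frac{F(AX)}{\det(X^*CX)}\ \text{ has no trap, for every }A\in\mathbb R^{m\times n}\text{ and }C\succ0.\tag{9}$$

**Lemma 3.3.** *Under (H$_n$), the set $\mathcal P=\{F>0\}$ is dense.*

*Proof.* Suppose the interior $\mathcal N$ of $\{F=0\}$ is nonempty. The set $\mathcal N\cup\mathcal P$ is open and dense. Given $Y,Y'$, form $Y^{(j)}$ from the first $j$ columns of $Y'$ and the last $p-j$ columns of $Y$. Each map $(Y,Y')\mapsto Y^{(j)}$ is linear and surjective. We can therefore choose $Y\in\mathcal N$ and $Y'\in\mathcal P$ with every $Y^{(j)}$ in $\mathcal N\cup\mathcal P$.

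For some $j$ we have $Y^{(j-1)}\in\mathcal N$ and $Y^{(j)}\in\mathcal P$. These matrices involve only $p+1$ columns, so they equal $AX_0$ and $AX_1$ for some $A\in\mathbb R^{m\times n}$ and $X_0,X_1\in\mathbb R^{n\times p}_p$. For every $A'$ near $A$, the function $g_{A'}$ vanishes near $X_0$ and is positive at $X_1$. This contradicts (H$_n$). ∎

**Lemma 3.4.** *Under (H$_n$), $F$ is a polynomial.*

*Proof.* Fix $Y'\in\mathbb R^{m\times(p-1)}$ and $U\in\mathbb R^{m\times2}$, and put $\varphi(x)=F([Y',Ux])$ for $x\in\mathbb R^2$. We regard the projective line as a circle.

*Step 1. For no positive definite quadratic form $c$ does $\varphi-c$ have the strict signs $+,-,+,-$ at four cyclically ordered points $x_1,\dots,x_4$.*

Suppose it does. The points $x_2,x_4$ bound two closed arcs $\Gamma_1,\Gamma_2$. The maximum of $\varphi/c$ exceeds $1$ on each arc, while $\varphi/c<1$ at the endpoints. If the two maxima are equal, we separate them by adding to $c$ a small form that is positive inside one arc and negative inside the other. We may thus assume that the maximum on $\Gamma_1$ is smaller. After a linear change of $x$, we may also assume $c(x)=\|x\|^2$.

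Take $A=[Y',U,0]$ and $C_t=t^{-1}I_{p-1}\oplus I_2\oplus tI_{n-p-1}$. By Cauchy–Binet,

$$t^{p-1}\det(X^*C_tX)=\sum_{|\mathcal J|=p}t^{\nu(\mathcal J)}\det(X_{\mathcal J})^2,$$

where $X_{\mathcal J}$ consists of the rows indexed by $\mathcal J$. Here $\nu(\mathcal J)\ge0$, with equality exactly when $\{1,\dots,p-1\}\subset\mathcal J\subset\{1,\dots,p+1\}$. Embed our circle in $\mathrm{Gr}(n,p)$ as the subspaces between $\operatorname{span}(e_1,\dots,e_{p-1})$ and $\operatorname{span}(e_1,\dots,e_{p+1})$. As $t\to\infty$, the functions $F(AX)/(t^{p-1}\det(X^*C_tX))$ decrease to $\varphi/c$ on the circle and to $0$ elsewhere. By monotonicity, their maxima on each compact set converge to the maximum of the limit.

Let $O$ consist of the points of $\mathrm{Gr}(n,p)$ strictly closer to $\Gamma_1$ than to $\Gamma_2$. The circle meets $\overline O$ in $\Gamma_1$ and meets $\partial O$ in $\{x_2,x_4\}$. So $O$ is a trap for large $t$, contradicting (9).

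*Step 2. If $\varphi$ is positive on a dense set, it is a quadratic form.*

Suppose first that $\varphi$ has a nontrivial zero. Choose coordinates with $\varphi(0,1)=0$ and put $\psi(t)=\varphi(1,t)$. If $\psi$ is not constant, then after a reflection there are $t_1<t_2$ with $\psi(t_1)>\psi(t_2)$. Choose a large $a>t_2$ with $\psi(a)>0$, and then $\mu$ with

$$\frac{\psi(t_2)}{(a-t_2)^2}<\mu<\frac{\psi(t_1)}{(a-t_1)^2}.$$

For small $\varepsilon>0$, the form $c(s,t)=\mu(t-as)^2+\varepsilon s^2$ violates Step 1 at $t_1,t_2,a,\infty$. So $\psi$ is constant and $\varphi(s,t)$ is a multiple of $s^2$.

Suppose next that $\varphi$ has no nontrivial zero. Let $c\ge\varphi$ be a quadratic form of least trace; it is positive definite. It touches $\varphi$ at two distinct projective points $x_1,x_3$. Otherwise we could add a small form of negative trace that is positive at the only contact point, if there is one.

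If $\varphi(x_2)<c(x_2)$ for some $x_2$, choose $x_4$ in the other open arc between $x_1$ and $x_3$. Choose a form $e$ that is negative at $x_1,x_3$ and positive at $x_4$. Then $c+\varepsilon e$ violates Step 1 for small $\varepsilon>0$. Hence $\varphi=c$.

*Step 3.* By Lemma 3.3, for each nonzero $x\in\mathbb Q^2$ the pairs $(Y',U)$ with $\varphi(x)>0$ form an open dense set. By Baire's theorem and Step 2, $\varphi$ is quadratic for a dense set of pairs. By continuity, $F$ satisfies the parallelogram law in its last column everywhere. A continuous function satisfying that law is a quadratic form [15]. By (1), the same holds in every column. ∎

Normal charts are now available. In the next two lemmas, a $k\times k$ matrix is identified with the $q\times p$ matrix obtained by padding it with zeros.

**Lemma 3.5.** *Assume (H$_n$), fix a normal chart, and let $k\le\min(p,q,n-p)$. Let $S,T\succeq0$ be $k\times k$ matrices such that $Q(Z)\le K(Z):=\operatorname{tr}(SZ^*TZ)$ on $\mathbb R^{k\times k}$. Then*

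$$f(Z)\le\det(I+SZ^*TZ)\qquad\text{on }\mathbb R^{k\times k}.$$

*Proof.* By adding $\varepsilon I$ to $S$ and $T$ and passing to the limit, we may assume that $S$, $T$ and $K-Q$ are positive definite. Let $N_1$ consist of the first $k$ columns of $N$, and set

$$A=[Y,N_1,0],\qquad S_t=S\oplus tI_{p-k},\qquad T_t=T\oplus tI_{n-p-k},\qquad C=S_t^{-1}\oplus T_t.$$

At $X=[I;W]$, the function in (9) is a positive multiple of

$$\frac{F(AX)/F(Y)}{\det(I+S_tW^*T_tW)}=1+\widetilde Q(W)-\operatorname{tr}(S_tW^*T_tW)+O(\|W\|^3).$$

The form $\widetilde Q$ does not depend on $t$ and equals $Q$ on the leading $k\times k$ block. The quadratic term is negative definite on that block, and the weights on the other three blocks tend to infinity with $t$. So the whole quadratic term is negative definite for large $t$. Then $W=0$ is a strict local maximizer, and it is global by (9). Restricting to the leading block proves the claim. ∎

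**Lemma 3.6.** *Assume (H$_n$) and fix a normal chart.*

*i) If $n\ge p+2$, then $R(Z)=0$ whenever $\operatorname{rank}Z\le2$.*

*ii) If $n\ge p+3$ and $b\equiv0$, then $R\equiv0$.*

*Proof.* i) By (5) and a change of basis, it suffices to treat the leading $2\times2$ block, with $p,q\ge2$. There $R$ vanishes on singular matrices, so $R(Z)=\ell(Z)\det Z$ with $\ell$ linear. Let $y_j$ denote the columns of $Y$. The polynomial $f(tZ)$ has degree at most four in $t$, and by (1) its $t^4$ coefficient is

$$F([N_1Z,y_3,\dots,y_p])/F(Y)=\gamma\det(Z)^2$$

for a constant $\gamma$.

Let $K\ge Q$ be as in Lemma 3.5. Apply that lemma to $tZ$ with $Z$ invertible, divide by $t^2$, and put $s=t\det Z$. This gives

$$K(Z)-Q(Z)-s\,\ell(Z)+s^2(\det(ST)-\gamma)\ge0\qquad\text{for all }s\in\mathbb R.$$

By continuity this holds for all $Z$. Consequently,

$$K\ge Q\ \text{ and }\ K(Z)=Q(Z)\quad\Longrightarrow\quad\ell(Z)=0.\tag{10}$$

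Suppose $b(u,v)>0$ for some $u,v\in\mathbb R^2$. Change basis within the block so that $uv^*=E_{11}$. Let $K_t$ be given by $S=T=\operatorname{diag}(1,t)$, and let $Z_t$ maximize $Q/K_t$ subject to $\|Z_t\|_F=1$. The maximum $\lambda_t$ is at least $Q(E_{11})>0$, and (10) applied to $\lambda_tK_t$ gives $\ell(Z_t)=0$. As $t\to\infty$, $K_t(Z_t)=Q(Z_t)/\lambda_t$ stays bounded, so $Z_t$ accumulates only at $\pm E_{11}$. Thus $\ell(uv^*)=0$. This holds on the nonempty open set where $b>0$, so $\ell=0$.

Otherwise $Q$ vanishes on the rank-one matrices of the block, so $Q(Z)=2a\det Z$ for some $a$. The invertible $Z_0$ with $Q(Z_0)\ge0$ form a nonempty open set. Given one, change basis so that $Z_0=I$. Then $a\ge0$, and (10) with $K(Z)=a\|Z\|_F^2$ gives $\ell(Z_0)=0$. Again $\ell=0$.

ii) A cubic form is determined by its values on matrices with at most three nonzero entries. By i) and a change of basis, it therefore suffices to treat the leading $3\times3$ block, with $p,q\ge3$. There $R$ vanishes on singular matrices, so $R(Z)=\rho\det Z$ for a constant $\rho$. Since $b\equiv0$, the form $Q$ is a combination of $2\times2$ minors, say $Q(Z)=2\operatorname{tr}(D\operatorname{adj}Z)$.

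A change of basis replaces $D$ by $(\operatorname{adj}\Psi)D(\operatorname{adj}\Theta)$, and every $3\times3$ matrix of positive determinant is an adjugate. So we may assume that $D$ appears in the following table.

| $D$ | $Q(Z)$ | $K(Z)$ | $Z_0$ |
|---|---|---|---|
| $I$ | $(\operatorname{tr}Z)^2-\operatorname{tr}(Z^2)$ | $2\sum z_{ij}^2$ | $I$ |
| $-I$ | $\operatorname{tr}(Z^2)-(\operatorname{tr}Z)^2$ | $\sum z_{ij}^2$ | $\operatorname{diag}(1,1,-2)$ |
| $\operatorname{diag}(0,1,1)$ | $2z_{11}(z_{22}+z_{33})-2z_{12}z_{21}-2z_{13}z_{31}$ | $\sqrt2\sum z_{ij}^2$ | $\operatorname{diag}(\sqrt2,1,1)$ |
| $\operatorname{diag}(0,0,1)$ | $2z_{11}z_{22}-2z_{12}z_{21}$ | $\sum_{i,j\le2}z_{ij}^2$ | $I$ |
| $0$ | $0$ | $0$ | $I$ |

In each row, $K$ has the form required by Lemma 3.5, and $Q\le K$ by the arithmetic–geometric mean inequality. Equality holds at the invertible matrix $Z_0$. Lemma 3.5 at $tZ_0$ gives $t^3\rho\det Z_0\le O(t^4)$ for both signs of $t$. Hence $\rho=0$. ∎

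Say that a polynomial volume has *property (R$_k$)* if, in every normal chart, $R$ vanishes on matrices of rank at most $k$. We allow $k=\infty$. By (7), this property gives a differential equation for $h$:

$$\tfrac16h'''(Z)[W,W,W]+h''(Z)[W,WGW]+\tfrac43\operatorname{tr}\big((GW)^3\big)=0\qquad(\operatorname{rank}W\le k).\tag{11}$$

**Lemma 3.7.** *If $F$ has property (R$_k$), then in every normal chart*

$$\alpha(W\alpha(W)W)=\alpha(W)W\alpha(W)\qquad(\operatorname{rank}W\le k-1).\tag{12}$$

*In particular, if $k\ge2$, then*

$$4\,b(u,v)\,\alpha(uv^*)=\nabla_vb\,(\nabla_ub)^*.\tag{13}$$

*Proof.* Let $h_4$ be the quartic Taylor term of $h$ at $0$. Since $G(Z)=\alpha(Z)+O(\|Z\|^2)$, the part of (11) that is linear in $Z$ reads

$$h_4'(W)[Z]=-2\operatorname{tr}(\alpha(Z)W\alpha(W)W).$$

Taking $Z=W$ gives $h_4(W)=-\frac12\operatorname{tr}((\alpha(W)W)^2)$ for $\operatorname{rank}W\le k$. If $\operatorname{rank}W\le k-1$ and $\operatorname{rank}Z=1$, we may differentiate this formula along $W+tZ$ to get

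$$h_4'(W)[Z]=-\operatorname{tr}(\alpha(Z)W\alpha(W)W)-\operatorname{tr}(\alpha(W)W\alpha(W)Z).$$

Equating the two expressions and using self-adjointness gives (12), since rank-one matrices span $\mathbb R^{q\times p}$.

For $W=uv^*$ we have $W\alpha(W)W=b(u,v)W$, together with $\nabla_vb=2\alpha(W)u$ and $\nabla_ub=2\alpha(W)^*v$. This gives (13). ∎

**Lemma 3.8.** *Fix a normal chart. If $F$ has property (R$_2$) and $b\not\equiv0$, or if $F$ has property (R$_\infty$), then $\alpha$ is standard.*

*Proof.* We first show that $\operatorname{rank}\alpha(uv^*)\le1$ for all $u,v$. In the first case this follows from (13) on the dense set where $b\ne0$, and then everywhere by continuity.

In the second case put

$$\beta(W,W';Z,Z')=\operatorname{tr}(W\alpha(Z)W'\alpha(Z'))+\operatorname{tr}(W'\alpha(Z)W\alpha(Z')),$$

$$\delta(W,W';Z,Z')=\beta(W,W';Z,Z')-\beta(Z,Z';W,W').$$

The form $\delta$ is symmetric within each pair of arguments and changes sign when the pairs are exchanged. Moreover,

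$$\delta(W,W;Z,Z')=2\operatorname{tr}\big([\alpha(W\alpha(Z)W)-\alpha(W)Z\alpha(W)]Z'\big).$$

So (12) says $\delta(W,W;W,Z)=0$. Differentiating in $W$ along $Z$ gives $2\delta(W,Z;W,Z)+\delta(W,W;Z,Z)=0$, and the first term vanishes by antisymmetry. Polarizing in $Z$ yields

$$\alpha(W\alpha(Z)W)=\alpha(W)Z\alpha(W)\qquad\text{for all }W,Z.\tag{14}$$

If $W$ has rank one, the left side is a multiple of $\alpha(W)$. As $Z$ varies, the right side fills a space of dimension $(\operatorname{rank}\alpha(W))^2$. Hence $\operatorname{rank}\alpha(W)\le1$.

We may assume $\alpha\ne0$. The matrix $\alpha(uv^*)$ then has rank one over the unique factorization domain $\mathbb R[u,v]$, so it equals $xy^*$ for polynomial vectors $x,y$. Its entries are bilinear in $(u,v)$, so the bidegrees of $x$ and $y$ add up to $(1,1)$.

Suppose $x$ is linear in $u$ and $y$ is linear in $v$. Then $\alpha(Z)=B_1ZB_2$. Self-adjointness says $B_1ZB_2=B_2ZB_1$ for all $Z$, so $B_2=\mu B_1$. By (5), $\mu>0$, and $\alpha$ has complex type.

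In the remaining cases $\alpha(Z)=SZ^*T$ for some square matrices $S,T$. This is immediate if $x$ is linear in $v$ and $y$ is linear in $u$. If $y$ is constant, then $\alpha(Z)=x(Z)y^*$, and self-adjointness gives $y^*Wx(Z)=y^*Zx(W)$. Thus $x(Z)=0$ whenever $Z^*y=0$, so $\alpha(Z)=SZ^*yy^*$. If $x$ is constant, the same argument gives $\alpha(Z)=xx^*Z^*T$.

Self-adjointness now says $SZ^*T=S^*Z^*T^*$ for all $Z$. So $S$ and $T$ are both symmetric or both skew-symmetric. In the symmetric case, (5) lets us take $S,T\succeq0$. ∎

**Lemma 3.9.** *Let $F$ and $\widetilde F$ have property (R$_k$), with functions $f,\widetilde f$ in a common chart. If $f$ and $\widetilde f$ are positive at $Z$ and agree there to second order, then $f(Z+W)=\widetilde f(Z+W)$ whenever $\operatorname{rank}W\le k$.*

*Proof.* Let $\Pi$ be an orthogonal projector of rank at most $k$ on $\mathbb R^q$, and let $\mathcal L=\{W:\Pi W=W\}$. For $W\in\mathcal L$ we have $WGW\in\mathcal L$ and $GW=G\Pi W$. The matrix $G\Pi$ is determined by the first derivatives of $h$ along $\mathcal L$.

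After polarization, (11) therefore expresses the third derivatives of $h|_{Z+\mathcal L}$ as fixed polynomials in its first and second derivatives. The same equations hold for $\ln\widetilde f$. Repeated differentiation shows that the two restrictions have the same Taylor series at $Z$. Hence the polynomials $f$ and $\widetilde f$ agree on $Z+\mathcal L$. ∎

We can now prove the results of Section 2.

**Proof of Theorems 2.1 and 2.2.**

*Sufficiency and the landscape.* Let $F$ belong to the list for $n$, and fix $A$ with $g_A\not\equiv0$. Then $F_A(X)=F(AX)$ is a polynomial volume on $\mathbb R^{n\times p}$ and belongs to the same list. Its zeros are global minimizers of $g_A$. None is a local maximizer, because a nonzero polynomial cannot vanish on an open set.

Let $X$ be stationary with $X^*X=I$ and $g_A(X)>0$, and complete it to an orthogonal matrix $[X,X_\perp]$. Then $(X,X_\perp)$ is a normal chart for $F_A$. We claim that (8) holds in it with $\alpha$ standard.

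- For the three types, this is Lemma 3.1.
- If $n=p+1$, then $Z$ is a row. By (5), $f(Z)=1+ZSZ^*$ with $S\succeq0$, which is (8) with $T=1$.
- If $n=p+2$ and $F$ is the square of an alternating form, then $Z$ has two rows $z_1^*,z_2^*$. Normality gives $f(Z)=(1+z_1^*Sz_2)^2$ with $S$ skew-symmetric. This equals $\det(I_2+ZSZ^*T)=\det(I_p+SZ^*TZ)$ for $T=E_{21}-E_{12}$.

Thus, on a dense subset of the Grassmannian,

$$\frac{g_A(X+X_\perp Z)}{g_A(X)}=\frac{\det(I+\alpha(Z)Z)}{\det(I+Z^*Z)}=1+Q(Z)-\|Z\|_F^2+O(\|Z\|^4).$$

By Lemma 3.2.i), $\max g_A\le\max(1,\lambda)^r g_A(X)$. If $X$ is not a global maximizer, it follows that $\lambda\ge(\max g_A/g_A(X))^{1/r}>1$. Choose a unit $Z$ with $Q(Z)=\lambda$. Along $\Delta=X_\perp Z$, the second derivative of $\ln g_A$ is $2(\lambda-1)$. So $F$ is $n$-benign and satisfies Theorem 2.2.i).

If $X$ is a local minimizer, then $Q(Z)\ge\|Z\|_F^2$ for all $Z$, and Lemma 3.2.iii) shows that $X$ is a global minimizer. This gives Theorem 2.2.ii) for the listed volumes.

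*Necessity.* It remains to show that (H$_n$) places $F$ in the list for $n$. This also proves Theorem 2.1.iv). Lemma 3.4 settles $n=p+1$, so let $n\ge p+2$. By Lemma 3.6, $F$ has property (R$_2$).

*Case 1: $b\not\equiv0$ in some normal chart.* By Lemma 3.8, $\alpha$ is standard. It has symmetric or complex type, since skew type gives $b\equiv0$. Lemma 3.1 provides a volume $\widetilde F$ of that type with $\widetilde f(Z)=\det(I+\alpha(Z)Z)$, and $\widetilde F$ has property (R$_\infty$). The functions $f$ and $\widetilde f$ agree to second order at $0$.

Choose a Frobenius ball $\mathcal U$ about $0$ on which $f,\widetilde f>0$ and the polynomial $b_Z(u,v):=Q_Z(uv^*)$ is nonzero. Suppose $f$ and $\widetilde f$ agree to second order at $Z\in\mathcal U$, and let $Z'\in\mathcal U$ satisfy $\operatorname{rank}(Z'-Z)\le1$. By Lemma 3.9 with $k=2$, the functions agree on every line through $Z'$ with a rank-one direction. They therefore have the same value and gradient at $Z'$, and by (6) the same polynomial $b_{Z'}$.

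Since $b_{Z'}\not\equiv0$, identity (13) shows that $b_{Z'}$ determines $Q_{Z'}$. By (6) again, $f$ and $\widetilde f$ agree to second order at $Z'$. Every point of $\mathcal U$ can be reached from $0$ within $\mathcal U$ by filling in one column at a time. Hence $f=\widetilde f$ on $\mathcal U$, and so everywhere. Thus $F$ is a positive multiple of $\widetilde F$, and each type is closed under positive multiples.

*Case 2: $b\equiv0$ in every normal chart.* In any normal chart, (1) and (5) give

$$F([Ya+Nu,y_2,\dots,y_p])=a_1^2F(Y)\qquad(a\in\mathbb R^p,\ u\in\mathbb R^q),$$

and similarly in the other columns. So $F$ is the square of a linear function in each column separately.

Choose a product of balls, one for each column, on which $F>0$. There $\sqrt F$ is linear in each column. Interpolating on bases chosen inside the balls shows that it agrees there with a $p$-linear form $\phi$. The polynomial identity $F=\phi^2$ then holds everywhere. The form $\phi$ is alternating because $F$ vanishes when two columns coincide. This completes the proof for $n=p+2$.

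If $n\ge p+3$, Lemma 3.6.ii) gives property (R$_\infty$). In any normal chart, $\alpha$ is standard by Lemma 3.8. Lemma 3.1 provides a volume $\widetilde F$ of one of the three types whose chart function agrees with $f$ to second order at $0$. Lemma 3.9 with $k=\infty$ shows that $F$ is a positive multiple of $\widetilde F$. ∎

**Proof of Corollary 2.3.** The covariance determinant has symmetric type, with $M$ a multiple of the centering matrix, so it is benign.

Conversely, let $F$ be $n$-benign. By Lemma 3.4 it is a homogeneous polynomial of degree $2p$, and it suffices to identify it on centered matrices. Every polynomial symmetric in the rows is a polynomial in the power sums $\sum_i y_{i1}^{a_1}\cdots y_{ip}^{a_p}$ [16]. On centered matrices the power sums of degree one vanish. Hence $F\in\mathcal V_1+\mathcal V_2$, where $\mathcal V_1$ is spanned by products of $p$ quadratic power sums, and $\mathcal V_2$ by products of fewer than $p$ power sums with total degree $2p$.

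Both spaces are $\mathrm{SL}(p)$-modules. The space $\mathcal V_2$ is a quotient of a sum of tensor products of fewer than $p$ symmetric powers of $\mathbb R^p$. By Pieri's rule [17], all its irreducible constituents have Young diagrams with fewer than $p$ rows. An invariant of positive degree requires $p$ rows, so $\mathcal V_2$ has no trivial constituent.

Since $F$ is invariant, its image in $(\mathcal V_1+\mathcal V_2)/\mathcal V_1$ is zero. Thus $F$ depends only on $Y^*Y$. It is constant on centered matrices with $Y^*Y=I$, and (1) finishes the proof. ∎

**Proof of Corollary 2.4.** Take $m=n$ and $F(Y)=\operatorname{vol}_p(Y^*\mathcal K)^2$. Then $g_A$ is the squared projection volume of $A^*\mathcal K$. If $g_A$ is constant for an invertible $A$, then $F$ has symmetric type. So ii) implies i).

Assume i). Invertible matrices are dense, so (H$_n$) holds. By the proof of Theorem 2.1, $F$ has a normal chart in which (8) holds with $\alpha$ standard. Since $F$ is positive on all full-rank matrices,

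$$b(u,e_1)=F([Nu,y_2,\dots,y_p])/F(Y)>0\qquad(u\ne0).$$

A change of basis gives $b(u,v)>0$ for all nonzero $u,v$. By Lemma 3.2.ii) and the construction in Lemma 3.1, $F(Y)=\det(Y^*MY)$ with $M\succ0$. Then $g_A$ is constant for $A=M^{-1/2}$.

The last assertion follows from Aleksandrov's projection theorem [18]: two origin-symmetric convex bodies coincide if their projections onto every $p$-dimensional subspace have equal volumes. ∎

## 4. Verification of Results on Examples

The following exact computations illustrate both sides of the classification. We write $Y_{\mathcal J}$ for the rows of $Y$ indexed by $\mathcal J$.

**Example 4.1 (two notions of area).** Let $p=2$, and let $F$ be the squared area of the convex hull of the rows. Take the six items $\pm e_1,\pm e_2,\pm2e_3\in\mathbb R^3$. For $X=[I;z^*]$ with $z$ small, the hull is the square with vertices $\pm e_1,\pm e_2$. Hence $g_A(X)=4/(1+\|z\|^2)$, and $z=0$ is a strict local maximizer. It is spurious, since the plane spanned by $e_1,e_3$ has value $16$.

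Now regard the rows of $Y$ as successive vertices of a closed polygon. Its signed area is $y_1^*My_2$, where $M$ is the skew-symmetric part of the cyclic shift matrix. The square of this area is $\det(Y^*MY)$, which has skew type. It therefore has no spurious local optima for any data. The same holds for the squared modulus of the determinant of the Fourier coefficients of $Y$ at $p$ chosen frequencies, which has complex type.

**Example 4.2 (the three lists differ).** For $p=2$ and $m=4$, the polynomial $F(Y)=\det(Y_{12})^2+\det(Y_{34})^2$ is $3$-benign. With $A=I_2\oplus2I_2$,

$$g_A([I;Z])=\frac{1+16\det(Z)^2}{\det(I+Z^*Z)}.$$

This has a strict local maximum of value $1$ at $Z=0$, whereas $g_A([0;I])=16$. So $F$ is not $4$-benign.

For $p=3$ and $m=6$, the volume $F(Y)=(\det Y_{123}+\det Y_{456})^2$ is $5$-benign. With $A=I_3\oplus2I_3$,

$$g_A([I;Z])=\frac{(1+8\det Z)^2}{\det(I+Z^*Z)}.$$

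Again $Z=0$ is a strict local maximizer of value $1$, whereas $g_A([0;I])=64$. So the threshold $p+3$ in Theorem 2.1 cannot be lowered in general.

**Example 4.3 (one line through all three types).** For $p=2$ and $m=4$, consider

$$F_\theta(Y)=\det(Y^*Y)+\theta(\det Y_{12}+\det Y_{34})^2,\qquad\theta\ge-1.$$

At $\theta=-1$ this has complex type, with $H=[1,i]\oplus[1,i]$. At $\theta=0$ it has symmetric type, and $F_\theta/\theta$ tends to a volume of skew type as $\theta\to\infty$.

For $\theta>-1$ the coordinate chart is normal, with $\alpha(Z)=(Z^*+\theta\operatorname{adj}Z)/(1+\theta)$ and $b\not\equiv0$. If $\theta\ne0$, then $\alpha(E_{11})$ has rank two, so $\alpha$ is not standard. By Lemmas 3.6 and 3.8, for $n\ge4$ the only benign members of the family are $F_{-1}$ and $F_0$.

**Example 4.4 (one metric is not enough).** For $p=3$ and $m=6$, let

$$F(Y)=\big(\operatorname{Re}\det(Y_{123}+iY_{456})\big)^2$$

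be the squared special Lagrangian form. For $A=I$, every stationary point of positive value is a global maximizer [9; see also 10, §3.5]. In the coordinate chart, however, $f(Z)=(1-\operatorname{tr}\operatorname{adj}Z)^2$ and $\alpha(Z)=Z-(\operatorname{tr}Z)I$. Since $\alpha(E_{11})$ has rank two, $F$ has none of the three types. By Theorem 2.1, it has spurious local maximizers for an open set of $6\times6$ data matrices. Replacing the real part by the modulus gives a volume of complex type and removes them all.
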